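\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation under an arbitrary Gaussian noise]{Drift estimation for an Ornstein-Uhlenbeck process driven by any Gaussian noise of subexponential growth}
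\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift $\theta>0$ of an Ornstein-Uhlenbeck process observed on $[0,T]$. The noise is a nonzero continuous centered Gaussian process with known covariance, and the only assumption is that its variance grows subexponentially. We prove a dichotomy. Either $\theta$ can be recovered exactly, outside an event of exponentially small probability, or a stopped least squares estimator is strongly consistent and asymptotically normal with variance $2\theta$. In the second case, if the variance of the noise grows polynomially, the Kolmogorov distance to the normal law is asymptotic to $(\pi e\theta T)^{-1/2}$ for every noise. Chen and Zhou treated perturbations of fractional Brownian motion of index $\beta\in(\frac12,\frac34)$, with larger variances and with Berry-Ess\'een exponents that vanish as $\beta\uparrow\frac34$. We also show that no estimator which ignores the perturbation can improve on their range of $\beta$ or on their rate for the second moment estimator. The main step is a comparison of the model with an explosive one.
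\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the estimation of $\theta>0$ from one trajectory of
\begin{equation}\label{OU}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,\quad t\in[0,T].
\end{equation}
Here $(G_t)_{t\ge0}$ is a centered Gaussian process with continuous paths, $G_0=0$, and known covariance $R(t,s)=\E[G_tG_s]$.

For Brownian noise the maximum likelihood estimator is efficient, with asymptotic variance $2\theta$ \cite{Kut}. It has the same variance for fractional Brownian noise \cite{KLB,BK}, and the sub-fractional case is studied in \cite{PR}. These works use explicit martingale transforms of the noise. The least squares estimator $\hat\theta_T$ and the second moment estimator $\tilde\theta_T$ of \cite{HN,HNZ} need no such transform. Chen and Zhou \cite{CZ} studied them when $R$ is the integral of
\begin{equation}\label{CZ}
\frac{\partial^2R}{\partial t\partial s}=C_\beta|t-s|^{2\beta-2}+\Psi(t,s),\qquad |\Psi(t,s)|\le C'_\beta(ts)^{\beta-1},\quad \beta\in(\tfrac12,1).
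\end{equation}
They proved strong consistency and, for $\beta<\frac34$, asymptotic normality. The variances are $\theta\sigma_\beta^2$ for $\hat\theta_T$ and $\theta\sigma^2_\beta/(4\beta^2)$ for $\tilde\theta_T$, where $\sigma_\beta^2=(4\beta-1)(1-1/\cos2\pi\beta)$. Their Berry-Ess\'een bound for $\hat\theta_T$ is $T^{-\min(1/2,\,3-4\beta)}$, with a small loss at $\beta=\frac58$, and their bound for $\tilde\theta_T$ is $T^{-(3-4\beta)/2}$.

Later bounds for estimators of these two kinds appear in \cite{BBE,CG,EC,Tang}. The closest to our setting is \cite{Tang}, which states the exponent $\min(\frac12,3-4\beta)$ for a discretely sampled moment estimator when $\beta<\frac34$, under a stronger condition on $\Psi$ if $\beta>\frac12$. Such restrictions are unavoidable for these estimators, even when $\Psi=0$. The $\sqrt T$ central limit theorem fails for $\beta\ge\frac34$ \cite{HNZ}, and the law of $\tilde\theta_T$ has a correction of order $T^{4\beta-3}$ for $\frac58\le\beta<\frac34$ \cite{TY}.

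We therefore modify the estimator. This removes the restriction on $\beta$, lowers the variance and gives the rate $T^{-1/2}$. It also lets us replace \eqref{CZ} by a growth condition.

\begin{hyp}\label{hyp}
The covariance $R$ is not identically zero, and
\[
\omega(T):=\log\Big(2+T+\sup_{t\le T}R(t,t)\Big)=o(T),\qquad T\to\infty .
\]
\end{hyp}

Condition \eqref{CZ} implies Hypothesis \ref{hyp} with $\omega(T)=O(\log T)$.

Let $\HH_T$ be the Cameron-Martin space of $(G_t)_{t\le T}$, and let $Vx(t)=\int_0^tx(s)\dif s$. We call $G$ \emph{regular} if $V$ restricts to a Hilbert-Schmidt operator on $\HH_T$ for every $T$, and \emph{singular} otherwise. This property depends only on $R$.

Equation \eqref{OU} reads $X+\theta VX=G$. For a regular noise we apply least squares to it in the Cameron-Martin norm. This produces two observable continuous processes $(Y_u,Q_u)_{u\in[0,1]}$, constructed in Proposition \ref{lik}. For Brownian noise they are
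\[
Y_u=-\int_0^{uT}X_t\dif X_t,\qquad Q_u=\int_0^{uT}X_t^2\dif t .
\]
If the filtration of $G$ has jumps, the construction uses independent Brownian bridges to interpolate across them. Otherwise no randomization is involved.

For integer $T$ choose $d_T\in(0,T/2)$ with $\omega(T)=o(d_T)$ and $d_T=o(T)$. Under polynomial growth one may take $d_T=T^{1/3}$ for $T\ge3$. Define
\begin{equation}\label{est}
b_T=\frac T2-d_T,\qquad \tau=\inf\{u\in[0,1]:Y_u=b_T\},\qquad
\theta^*_T=\frac{Y_\tau}{Q_\tau}=\frac{b_T}{Q_\tau},
\end{equation}
with $\theta_T^*=1$ if the level is not reached. The first ratio has the form of a least squares estimator and the second that of a second moment estimator. For a singular noise, $\theta_T^*$ is defined in Section \ref{sec:cons}. For non-integer $T$, the quantities $d_T,b_T,\theta^*_T$ are those of $\lfloor T\rfloor$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

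\begin{theorem}\label{thm:cons}
Under Hypothesis \ref{hyp}, $\theta_T^*\to\theta$ almost surely for every $\theta>0$. If $G$ is singular, there is moreover $c>0$ such that $P(\theta^*_T\ne\theta)\le e^{-cT}$ for all large $T$.
\end{theorem}

\begin{theorem}\label{thm:clt}
Let $G$ be regular and satisfy Hypothesis \ref{hyp}. Let $\varsigma_T$ be the time at which a Brownian motion with drift $\theta$ first reaches $b_T$. For large $T$, the laws of $\theta_T^*$ and $b_T/\varsigma_T$ are within $e^{-\theta d_T}$ in total variation. Furthermore,
\begin{equation}\label{clt}
\sqrt T(\theta_T^*-\theta)\stackrel{law}{\longrightarrow}\mathcal N(0,2\theta),
\end{equation}
and for large $T$,
\begin{equation}\label{ci}
\sup_{z\ge0}\Big|P\Big(|\theta^*_T-\theta|\le z\sqrt{\theta_T^*/b_T}\Big)-(2\Phi(z)-1)\Big|\le e^{-\theta d_T}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:be}
Let $G$ be regular and satisfy Hypothesis \ref{hyp}. Then, uniformly in $z\in\R$,
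\begin{equation}\label{edge}
P\Big(\sqrt{\tfrac T{2\theta}}(\theta_T^*-\theta)\le z\Big)=\Phi(z)-\frac{(1+z^2)\varphi(z)}{\sqrt{2\theta T}}+O\Big(\frac{d_T}T\Big).
\end{equation}
In particular, if $\omega(T)=o(\sqrt T)$ and we choose $d_T=o(\sqrt T)$, then
\begin{equation}\label{be}
\lim_{T\to\infty}\sqrt T\,\sup_{z\in\R}\Big|P\Big(\sqrt{\tfrac T{2\theta}}(\theta_T^*-\theta)\le z\Big)-\Phi(z)\Big|=\frac1{\sqrt{\pi e\theta}} .
\end{equation}
\end{theorem}

The estimator $\theta_T^*$ uses the whole covariance, as does the Skorohod integral in $\hat\theta_T$, while $\tilde\theta_T$ uses only $\beta$ and $C_\beta$. The next theorem shows that the extra information is needed. Without it, both the condition $\beta<\frac34$ and the rate $T^{-(3-4\beta)/2}$ of \cite{CZ} are optimal among all estimators.

\begin{theorem}\label{thm:low}
Fix $\beta\in(\frac12,1)$ and $C_\beta,C_\beta'>0$. Let $\bar\theta_T$ be possibly randomized estimators based on $(X_t)_{t\le T}$ that do not depend on $\Psi$, and let $v:(0,\infty)\to(0,\infty)$ be continuous. Then there are $\theta>0$ and a noise satisfying \eqref{CZ} for which
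\[
\limsup_{T\to\infty}\ \max\big(1,T^{\frac{3-4\beta}2}\big)\sup_{z\in\R}\Big|P\Big(\sqrt{\tfrac T{v(\theta)}}(\bar\theta_T-\theta)\le z\Big)-\Phi(z)\Big|>0 .
\]
\end{theorem}

The following four families are the examples of \cite{CZ}, now with no restriction on the index $H$ or $HK$. By Proposition \ref{examples} they are regular and need no randomization, so \eqref{clt}--\eqref{be} hold for all of them.

\begin{ex}\label{ex1}
Fractional Brownian motion with $H\in(0,1)$, whose covariance is $R_H(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.
\end{ex}
\begin{ex}\label{ex2}
Sub-fractional Brownian motion with $H\in(0,1)$, whose covariance is $R^{\rm sub}_H(t,s)=t^{2H}+s^{2H}-\frac12((t+s)^{2H}+|t-s|^{2H})$.
\end{ex}
\begin{ex}\label{ex3}
Bi-fractional Brownian motion with $H,K\in(0,1)$, whose covariance is $2^{-K}((t^{2H}+s^{2H})^K-|t-s|^{2HK})$.
\end{ex}
\begin{ex}\label{ex4}
Generalized sub-fractional Brownian motion with $H\in(0,1)$, $K\in[1,2)$, $HK<1$, whose covariance is $(t^{2H}+s^{2H})^K-\frac12((t+s)^{2HK}+|t-s|^{2HK})$.
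\end{ex}

\begin{remark}
(i) Both variances in \cite{CZ} exceed $2\theta$, and they diverge as $\beta\uparrow\frac34$. Indeed, with $x=2\beta-1$ we have $\sigma_\beta^2\ge(1+2x)(2+\pi^2x^2/2)>2(1+x)^2=8\beta^2$.

(ii) The value $2\theta$ is the efficiency bound for Brownian noise, so it is the best value for the class as a whole. We do not claim efficiency for each individual noise.

(iii) Exponential growth cannot be allowed. If $\dif G_t=e^{ct}\dif W_t$ with $W$ a Brownian motion and $c>0$, then $e^{-ct}X_t$ is a classical Ornstein-Uhlenbeck process with drift $\theta+c$. The efficiency bound is then $2(\theta+c)$.

(iv) For a singular noise our estimator is an existence result rather than a practical procedure. Replacing it by a simulated copy of $b_T/\varsigma_T$ with drift $\theta_T^*$ would extend \eqref{clt}--\eqref{be} to singular noises, but would only make the estimator less accurate.
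\end{remark}

Stopping a likelihood to obtain an exact law is a classical idea; see \cite[Chapter 17]{LS}. Linear stopping boundaries and the resulting inverse Gaussian laws are treated in \cite{Sor,KS}, and the chi-square identity behind \eqref{ci} is due to Shuster \cite{Shu}. In that theory the observation time is unbounded. The main new fact here is Proposition \ref{key}: for every regular noise, the level $b_T\sim T/2$ is reached with overwhelming probability within the given window $[0,T]$. The other new ingredients are the treatment of singular noises and Theorem \ref{thm:low}.

\section{Preliminary}

Throughout, $c$ and $C$ are positive constants that may depend on the drift values and on $R$, but not on $T$. The Hilbert-Schmidt norm is $\|\cdot\|_2$, and $f\otimes g$ is the operator $x\mapsto\innp{g,x}f$.

Fix $T$, and put $\BB=\{x\in C[0,T]:x(0)=0\}$ and $\HH=\HH_T\subset\BB$. We recall some facts from \cite{Bog}. For $\ell\in\BB^*$ let $|\ell|^2=\E[\ell(G)^2]$. Then $\HH$ consists of the $x\in\BB$ for which
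\begin{equation}\label{CM}
\|x\|=\sup\{\ell(x):\ell\in\BB^*,\ |\ell|\le1\}
\end{equation}
is finite, and $|\ell|$ is the norm of $\ell$ on $\HH$. In particular $|x(t)|\le e^{\omega(t)/2}\|x\|$. Let $\xi$ be the isonormal process on $\HH$ with $G_t=\xi(R(t,\cdot))$. There are an orthonormal basis $(e_j)$ of $\HH$ and $\ell_j\in\BB^*$ such that $\ell_j=\innp{e_j,\cdot}$ on $\HH$. If a bounded operator $L$ on $\BB$ restricts to a bounded operator $M$ on $\HH$, then $\ell_j(LG)=\xi(M^*e_j)$. If $M$ is Hilbert-Schmidt, then $LG=\sum_j\xi(e_j)Me_j\in\HH$ almost surely, and the double integral
\[
I_2(M)=\sum_{j,k}\innp{Me_k,e_j}\big(\xi(e_j)\xi(e_k)-\delta_{jk}\big)
\]
satisfies $\E[I_2(M)^2]\le2\|M\|_2^2$.

The next statement collects the Feldman-H\'ajek theorem and the density formula for linear transformations; see \cite[Chapters 2 and 6]{Bog}.

\begin{theorem}\label{FH}
Let $D$ be a bounded invertible operator on $\BB$.
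\begin{enumerate}
\item The laws of $G$ and $DG$ are mutually singular unless $D$ restricts to a bounded invertible operator on $\HH$ with $DD^*-I$ Hilbert-Schmidt. In the latter case their Hellinger affinity is $\prod_s(\cosh\log s)^{-1/2}$, where $s^2$ runs over the eigenvalues of $DD^*$.
\item If $M=D-I$ restricts to a Hilbert-Schmidt operator on $\HH$, then the law of $D^{-1}G$ has density $|\det_2(I+M)|\exp(-I_2(M)-\frac12\|MG\|^2)$ with respect to the law of $G$. The Carleman determinant $\det_2(I+M)$ equals $1$ if $M$ has no nonzero complex eigenvalue.
\end{enumerate}
\end{theorem}

For $z\in\mathbb C$ let $L_zx(t)=\int_0^te^{-z(t-s)}x(s)\dif s$, so that $L_0=V$. These operators commute, have no eigenvalues, and satisfy
\begin{equation}\label{res}
L_z-L_w=(w-z)L_zL_w,\qquad (I+zV)^{-1}=I-zL_z .
\end{equation}
For every real $\theta$, the solution of \eqref{OU} satisfies
\begin{equation}\label{sol}
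X=G-\theta L_\theta G,\qquad X+\vartheta VX=G+(\vartheta-\theta)L_\theta G\quad(\vartheta\in\R).
\end{equation}
We denote its law by $P_\theta$.

A \emph{Volterra operator} is a compact operator with no nonzero complex eigenvalue. An orthogonal projection $\Pi$ is \emph{causal} for an operator $A$ if $\Pi A=\Pi A\Pi$, that is, if $\ker\Pi$ is invariant under $A$. The following lemma is classical (see \cite{GK}; the last assertion is due to Sakhnovich). We give the proof because the estimator uses the construction.

\begin{lemma}\label{nest}
Let $A$ be a Volterra operator on $\HH\neq\{0\}$. There are a separable Hilbert space $\hat\HH\supset\HH$ and a strongly continuous nondecreasing family of orthogonal projections $(E_u)_{u\in[0,1]}$ on $\hat\HH$, with $E_0=0$ and $E_1=I$, that are causal for $\hat A=A\oplus0$. For any such family and any partition $\pi=(u_j)$ of $[0,1]$, put
\[
\Delta_j=E_{u_j}-E_{u_{j-1}},\qquad A_\pi=\sum_j\Delta_j\hat AE_{u_{j-1}} .
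\]
As the mesh tends to zero, $A_\pi\to\hat A$ in operator norm, and also in $\|\cdot\|_2$ if $A$ is Hilbert-Schmidt. If $A+A^*$ is Hilbert-Schmidt, so is $A$.
\end{lemma}

\begin{proof}
Take a maximal chain of causal projections. It contains $0$ and $I$ and is closed under monotone limits. The compression of $A$ to a gap $\Pi^+-\Pi^-$ of the chain is again a Volterra operator. In dimension at least two such an operator has a nontrivial closed invariant subspace; Hilden's proof \cite{Mic} applies over the reals. By maximality, each gap therefore has the form $\Pi_k^+-\Pi_k^-=v_k\otimes v_k$ with $\innp{Av_k,v_k}=0$. It follows that $\Pi_k^+A=\Pi_k^+A\Pi_k^-$. There are at most countably many gaps.

Enlarge each line $\R v_k$ to a copy of $L^2[0,1]$, identifying $v_k$ with the constant $1$. This gives $\hat\HH$. Extend each $\Pi$ in the chain to $\hat\Pi$, equal on the $k$th copy to $I$ if $\Pi v_k=v_k$ and to $0$ if $\Pi v_k=0$. Fill the $k$th gap with the projections $\hat\Pi_k^-+\mathbf 1_{[0,r]}$, $0<r<1$, where the indicator acts on the $k$th copy. For such a projection $E$ we have $E\hat A=E\hat A\hat\Pi_k^-$, so $E$ is causal. The new chain is closed under monotone limits and has no gaps. Hence $u=\sum_{j\ge1}2^{-j}\|Ef_j\|^2$, with $(f_j)$ an orthonormal basis of $\hat\HH$, parametrizes it continuously by $[0,1]$.

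Causality gives $\hat A-A_\pi=\sum_j\Delta_j\hat A\Delta_j$. The map $M\mapsto\sum_j\Delta_jM\Delta_j$ is a contraction in both norms. It sends $f\otimes g$ to an operator of Hilbert-Schmidt norm at most $\|g\|\max_j\|\Delta_jf\|$, which tends to zero. Approximation by finite rank operators proves both convergences. Finally, $\Delta_j\hat A^*E_{u_{j-1}}=0$, so $A_\pi=\sum_j\Delta_j(\hat A+\hat A^*)E_{u_{j-1}}$. Thus $\|A_\pi\|_2\le\|A+A^*\|_2$, and this bound passes to the limit.
\end{proof}

Let $G$ be regular, and fix a family $(E_u)$ as in the lemma for $A=V$. Our results hold for every such choice. Enlarge the sample space by an isonormal process on $\hat\HH\ominus\HH$ that is independent of $X$. This amounts to one Brownian bridge for each gap. We keep the notation $P_\theta$ for the joint law.

There is often a canonical choice. Let $\Pi_t$ be the orthogonal projection on $\HH$ with kernel $\{x\in\HH:x=0\text{ on }[0,t]\}$. It is causal for $V$. If $t\mapsto\Pi_t$ is strongly continuous, we take $\hat\HH=\HH$ and $E_u=\Pi_{uT}$, and no enlargement is needed.

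We now construct $Y$ and $Q$. The use of a family of projections as a filtration follows \"Ust\"unel and Zakai \cite{UZ}.

\begin{prop}\label{lik}
Let $G$ be regular and put $Q_u=\|E_uVX\|^2$. There is a continuous process $(Y_u)_{u\in[0,1]}$, defined without reference to $\theta$, such that for every $\theta\in\R$,
\begin{equation}\label{dens}
\frac{\dif P_\theta}{\dif P_0}=\exp\Big(\theta Y_1-\frac{\theta^2}2Q_1\Big).
\end{equation}
Under $P_\theta$ there is a standard Brownian motion $W$, possibly on a larger space, such that
\begin{equation}\label{dds}
Y_u=\theta Q_u+W_{Q_u},\qquad u\in[0,1].
\end{equation}
\end{prop}

\begin{proof}
Under $P_0$ we have $X=G$, and $\xi$ extends to an isonormal process on $\hat\HH$. Let $(\mathcal F_u)$ be the augmented filtration generated by the variables $\xi(E_uf)$. The processes $\xi(E_uf)$ are continuous Gaussian martingales with mutual brackets $\innp{E_uf,f'}$.

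By Lemma \ref{nest}, $\hat V$ is the Hilbert-Schmidt limit of finite sums $A^n=\sum_if_i\otimes g_i$ in which $E_{s_i}g_i=g_i$ and $E_{s_i}f_i=0$ for some $s_i$. Put
\[
Y^n_u=-\sum_i\xi(g_i)\xi(E_uf_i),\qquad U^n=\sum_i\xi(g_i)f_i .
\]
Then $Y^n$ is a sum of elementary stochastic integrals, with bracket $\|E_uU^n\|^2$. Since $f_i\perp g_i$, we have $Y_1^n=-I_2(A^n)$, which tends to $-I_2(V)$ in $L^2$. Also $\E\|U^n-VX\|^2=\|A^n-\hat V\|_2^2\to0$. By Doob's inequality, $Y^n$ converges to a continuous square integrable martingale $Y$ with $Y_0=0$, $Y_1=-I_2(V)$ and bracket $Q$.

Theorem \ref{FH}(2) with $M=\theta V$ gives \eqref{dens}. Hence the local martingale $\exp(\theta Y-\theta^2Q/2)$ has terminal mean one and is a martingale. By Girsanov's theorem, $Y-\theta Q$ is a continuous local martingale with bracket $Q$ under $P_\theta$. The Dambis-Dubins-Schwarz theorem gives \eqref{dds}.
\end{proof}

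We end the section with the examples. Write $R\preceq R'$ if $R'-R$ is positive semidefinite, and $R\asymp R'$ if $cR'\preceq R\preceq CR'$.

\begin{prop}\label{examples}
If $R\asymp R_\beta$ for some $\beta\in(0,1)$, then $G$ is regular and $t\mapsto\Pi_t$ is strongly continuous. This applies to Examples \ref{ex1}--\ref{ex4}. Moreover, a sum of independent regular noises is regular.
\end{prop}

\begin{proof}
Comparable kernels have the same Cameron-Martin space, with equivalent norms. By \cite{DU}, the Riemann-Liouville integral $J$ of order $\beta+\frac12$ is therefore an isomorphism from $L^2[0,T]$ onto $\HH$. Since $VJ=JV$ and $V$ is Hilbert-Schmidt on $L^2[0,T]$, the noise is regular. Since $\ker\Pi_t=J(L^2[t,T])$, the family $\Pi_t$ is continuous.

\emph{Example \ref{ex2}.} This process can be written as $(B_t+B_{-t})/\sqrt2$, with $B$ a two-sided fractional Brownian motion. For step functions let
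\[
[f]^2=\operatorname{Var}\int f\dif B=c\int|\hat f(\lambda)|^2|\lambda|^{1-2H}\dif\lambda .
\]
If $f$ is supported in $[0,\infty)$ and $f_o$ is its odd extension, then $\operatorname{Var}\int f\dif G=\frac12[f_o]^2$, and $[f_o]\le2[f]$. The Hilbert transform is bounded on $L^2(|\lambda|^a\dif\lambda)$ for $|a|<1$, so multiplication by $\mathbf 1_{[0,\infty)}$ is bounded for $[\,\cdot\,]$. Thus $[f]\le C[f_o]$, and $R_H^{\rm sub}\asymp R_H$.

For the other two examples let $\beta=HK$. To a symmetric kernel $N$ that is homogeneous of degree $2\beta$ we attach the Fourier transform $f_N$ of $u\mapsto N(e^{u/2},e^{-u/2})$. By the Lamperti transformation and Bochner's theorem, $N\preceq N'$ if and only if $f_N\le f_{N'}$. The function $f_{R_\beta}$ lies between two positive multiples of $(1+|\lambda|)^{-1-2\beta}$, by its explicit formula \cite{NP}. Take
\[
N(t,s)=(t^{2H}+s^{2H})^K-t^{2\beta}-s^{2\beta}.
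\]
For $0<K<2$ the function $(2\cosh Hu)^K-2\cosh\beta u$ is in the Schwartz class, and hence so is $f_N$.

\emph{Example \ref{ex4}.} Here $R=R_\beta^{\rm sub}+N$, and $N=0$ if $K=1$. For $1<K<2$,
\[
N(t,s)=\frac1{\Gamma(-K)}\int_0^\infty(1-e^{-xt^{2H}})(1-e^{-xs^{2H}})x^{-1-K}\dif x,
\]
with $\Gamma(-K)>0$. So $0\preceq N\preceq CR_\beta$, and $R\asymp R_\beta$.

\emph{Example \ref{ex3}.} Here $2^KR=2R_\beta+N$, so it suffices to show that the continuous function $f_R$ has no zero. With $\sigma=t^{2H}+s^{2H}$, the binomial series gives
\[
2^KR=\sigma^K-(\sigma-2R_H)^K=\sum_{n\ge1}c_nR_H^n\sigma^{K-n},\qquad c_n>0 .
\]
Each term is positive semidefinite on $(0,\infty)$, because negative powers of $\sigma$ are mixtures of the kernels $e^{-x\sigma}$. The transform of the first term is the convolution of $f_{R_H}>0$ with a nonzero positive measure. Thus $f_R>0$.

Finally, the Cameron-Martin space of an independent sum is the quotient of $\HH^{(1)}\oplus\HH^{(2)}$ under addition. On it $V$ is induced by the Hilbert-Schmidt operator $V\oplus V$.
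\end{proof}

\section{Strong Consistency: Proof of Theorem \ref{thm:cons}}\label{sec:cons}

Hypothesis \ref{hyp} is assumed throughout this section. Fix $t_0$ with $R(t_0,t_0)>0$, and set
\[
h(t)=\frac{R(t_0,t)}{\sqrt{R(t_0,t_0)}},\qquad \tilde h(z)=\int_0^\infty e^{-zs}h(s)\dif s .
\]
The function $h$ has norm one in $\HH_T$ for $T\ge t_0$, and $|h(t)|\le e^{\omega(t)/2}=e^{o(t)}$. Hence $\tilde h$ is analytic on $\{\re z>0\}$. It is not identically zero, since $h(t_0)\neq0$.

\subsection{Regular noise}

\begin{prop}\label{key}
Let $G$ be regular and $\theta>0$. For all large $T$ and all $b\ge0$,
\[
P_\theta(Y_1\le b)\le\exp\big(C\omega(T)-\theta(T-2b)\big).
\]
\end{prop}

\begin{proof}
We compare $P_\theta$ with the explosive model $P_{-\mu}$, where $\mu=\theta-1/T\in[\theta/2,\theta]$. By \eqref{dens}, on the event $\{Y_1\le b\}$,
\[
\frac{\dif P_\theta}{\dif P_{-\mu}}=\exp\Big((\theta+\mu)Y_1-\frac{\theta^2-\mu^2}2Q_1\Big)\le e^{2\theta b}.
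\]
Therefore, for every $m>0$,
\begin{equation}\label{split}
P_\theta(Y_1\le b)\le P_\theta(|X_T|>m)+e^{2\theta b}P_{-\mu}(|X_T|\le m).
\end{equation}

Let $\sigma(\vartheta)$ be the standard deviation of the centered Gaussian variable $X_T$ under $P_\vartheta$. By \eqref{sol}, $\sigma(\theta)\le2e^{\omega(T)/2}$. Taking the covariance of $X_T$ with $G_{t_0}$ and using $|h(s)|\le Ce^{\theta s/4}$, we obtain
\[
\sigma(-\mu)\ge\Big|h(T)+\mu e^{\mu T}\int_0^Te^{-\mu s}h(s)\dif s\Big|\ge e^{\mu T}\big(\mu|\tilde h(\mu)|-Ce^{-\theta T/4}\big).
\]
Let $k\ge0$ be the order of vanishing of $\tilde h$ at $\theta$. For large $T$ we have $|\tilde h(\mu)|\ge cT^{-k}$, and so $\sigma(-\mu)\ge cT^{-k}e^{\theta T}$.

Choose $m=2e^{\omega(T)/2}\sqrt{2\theta T}$. The right-hand side of \eqref{split} is then at most
\[
2e^{-\theta T}+e^{2\theta b}\frac m{\sigma(-\mu)}\le CT^{k+1/2}e^{\omega(T)/2}e^{-\theta(T-2b)} .
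\]
Since $\log T\le\omega(T)$, the proposition follows.
\end{proof}

Let $W$ be as in \eqref{dds}, and put $\varsigma_T=\inf\{q\ge0:\theta q+W_q=b_T\}$. The process $Q$ is continuous and nondecreasing, with $Q_0=0$. Hence $Q_\tau=\varsigma_T$ on $\{Y_1>b_T\}$. Since $\omega(T)=o(d_T)$, Proposition \ref{key} gives, for large $T$,
\begin{equation}\label{couple}
P_\theta\big(\theta_T^*\ne b_T/\varsigma_T\big)\le e^{-\theta d_T}.
\end{equation}

\subsection{Singular noise}
We first show that a fixed initial piece of the path determines $\theta$ up to two values.

\begin{prop}\label{two}
Suppose that $V$ does not restrict to a Hilbert-Schmidt operator on $\HH_{T_0}$. Then one can assign to each path $x$ on $[0,T_0]$ a set $S(x)\subset(0,\infty)$, with $\inf S$ and $\sup S$ Borel, so that the following holds. For every $\theta>0$, the set $S(X)$ is $P_\theta$-almost surely equal to a nonrandom set that contains $\theta$ and has at most two elements.
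\end{prop}

\begin{proof}
We work on $[0,T_0]$. Let $\Sigma$ be the set of $\theta>0$ for which $L_\theta$ does not restrict to a bounded operator on $\HH$. For positive $\theta\notin\Sigma$, write $M_\theta$ for the restriction. We construct continuous functions $p_m,q_m$ on $\BB$, independent of the true parameter, and define $S=S_1\cap S_2$, where
\[
S_1(x)=\{\vartheta>0:p_m(x+\vartheta Vx)=O(m)\},\qquad
S_2(x)=\{\vartheta>0:q_m(x+\vartheta Vx)=O(m)\}.
\]
The set $\{(x,\vartheta):\vartheta\in S(x)\}$ is a countable union of closed sets, and projection along a compact interval preserves closedness. So $\inf S$ and $\sup S$ are Borel.

\emph{Step 1: linear functionals.} For $m\ge1$ choose an $m^{-2}$-net of $\Sigma\cap(0,m]$ consisting of $O(m^3)$ points of $\Sigma$. By \eqref{CM}, for each net point $\theta_0$ there is $\lambda\in\BB^*$ with $|\lambda|\le1$ and $|\lambda L_{\theta_0}|=m^2$. Put $g=m^{-2}\lambda L_{\theta_0}$, so that $|g|=1$. Let $p_m(x)$ be the maximum of $|\lambda(x)|$ and $|g(x)|$ over the net, with $p_m=0$ if the net is empty. This is a seminorm.

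The Gaussian tail bound and the Borel-Cantelli lemma give $p_m(G)=O(m)$ almost surely. For $\theta\notin\Sigma$ they also give $p_m(L_\theta G)=O(m)$. In that case $S_1(X)=(0,\infty)$ almost surely, by \eqref{sol}.

Now let $\theta\in\Sigma$ and $m\ge\theta$, and take a net point with $|\theta-\theta_0|\le m^{-2}$. By \eqref{res},
\[
m^2g=\lambda L_\theta+(\theta-\theta_0)m^2gL_\theta,\qquad\text{so}\qquad 2p_m(L_\theta G)\ge m^2|g(G)| .
\]
Since $g(G)$ is standard normal, $p_m(L_\theta G)/m\to\infty$ in probability. This sequence is therefore almost surely unbounded, and \eqref{sol} gives $S_1(X)=\{\theta\}$.

\emph{Step 2: quadratic functionals.} If $\Sigma=(0,\infty)$, take $q_m=0$ and the proof is complete. Otherwise fix a positive $\theta_0\notin\Sigma$. We choose a bounded symmetric operator $K$ on $\HH$ that is not Hilbert-Schmidt.

(a) If $M_{\theta_0}M_{\theta_0}^*$ is not Hilbert-Schmidt, let $K$ be this operator.

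(b) Otherwise $M_{\theta_0}$ belongs to the Schatten class $\mathcal S_4$. By the Fredholm alternative, $I-\theta_0M_{\theta_0}$ is invertible on $\HH$. Thus $V=M_{\theta_0}(I-\theta_0M_{\theta_0})^{-1}$ is a Volterra operator in $\mathcal S_4$. It is not Hilbert-Schmidt by assumption, so by Lemma \ref{nest} neither is $K:=V+V^*$.

Let $K_N$ be the compression of $K$ to the span of $e_1,\dots,e_N$. Choose $N=N(m)$ with $\|K_N\|_2\ge m^2$, and put $A_m=K_N/\|K_N\|_2$. Then $\|A_m\|_2=1$ and $\tr(A_mK)\ge m^2$. Define
\[
q_m(x)=\sum_{j,k}\innp{A_me_j,e_k}\ell_j(x)\ell_k(x)-\tr A_m .
\]
Since $\E[q_m(G)^2]=2$, Chebyshev's inequality and the Borel-Cantelli lemma give $q_m(G)=O(m)$. Hence $\theta\in S_2(X)$ almost surely for every $\theta$. Together with Step 1, this settles the case $\theta\in\Sigma$.

Let $\theta\notin\Sigma$, and put $\alpha_m=\tr(A_mM_\theta)$ and $\alpha_m'=\tr(A_mM_\theta M_\theta^*)$. We claim that these two sequences are not both $O(m)$. In case (a), the identity $M_{\theta_0}=M_\theta(I+(\theta-\theta_0)M_{\theta_0})$ gives $K\le CM_\theta M_\theta^*$. As $A_m\ge0$, we get $\alpha_m'\ge cm^2$. In case (b), $M_\theta=V(I-\theta M_\theta)\in\mathcal S_4$, so $M_\theta-V=-\theta VM_\theta$ is Hilbert-Schmidt. We get $\alpha_m\ge m^2/2-C$. This proves the claim.

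For $\delta\in\R$, the variable $q_m(G+\delta L_\theta G)$ has mean $2\delta\alpha_m+\delta^2\alpha_m'$ and variance at most $2\|I+\delta M_\theta\|^4$. Its centered part is a polynomial of degree at most two in $\delta$. Almost surely this part is $O(m)$ at $\delta=-1,0,1$, and hence for all $\delta$ simultaneously. By \eqref{sol}, almost surely
\[
S(X)=S_2(X)=\{\theta+\delta>0:\ \delta(2\alpha_m+\delta\alpha_m')=O(m)\}.
\]
This set is nonrandom. By the claim, at most one nonzero $\delta$ satisfies the condition.
\end{proof}

The next lemma lets us choose between the two values.

\begin{lemma}\label{sep}
Let $0<\theta<\theta'$. For large $T$, the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ on $[0,T]$ is at most $e^{-cT}$.
\end{lemma}

\begin{proof}
Put $\delta=\theta'-\theta$ and $D=I+\delta L_\theta$. The bijection $I+\theta'V$ maps the two measures to the laws of $DG$ and $G$. Singular laws have affinity zero. By Theorem \ref{FH}(1) we may therefore assume that $D$ is bounded and invertible on $\HH$, with $DD^*-I$ compact. By polar decomposition, $D$ is then a compact perturbation of a unitary operator. We complexify $\HH$.

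For $\re z\le0$, the number $\zeta(z)=(\theta'-z)/(\theta-z)$ has modulus greater than one. So
\[
D-\zeta(z)=\frac{\delta}{z-\theta}\big(I+(z-\theta)L_\theta\big)
\]
is Fredholm of index zero on $\HH$. It is injective, hence invertible. By \eqref{res}, $L_z=L_\theta(I+(z-\theta)L_\theta)^{-1}$ maps $\HH$ into itself.

\emph{Step 1: an equation with many roots.} Consider the entire function $F(z)=(L_zh)(T)$, and put $\kappa=Te^{\omega(T)/2}$. Then $|F|\le\kappa$ on $\{\re z\ge0\}$. Fix $\mu>0$ with $\tilde h(\mu)\ne0$, so that $|F(-\mu)|\ge ce^{\mu T}$ for large $T$.

For $|w|=2\kappa$, let $n(w)$ be the number of roots of $F=w$ in the disc $\mathbb D=\{|z-\mu|<3\mu\}$. All of them have negative real part, so their distance from $\mu$ exceeds $\mu$. Jensen's formula gives
\[
n(w)\log3\ge\operatorname*{mean}_{\partial\mathbb D}\log|F-w|-\log|F(\mu)-w| .
\]
The mean of $\log|a-w|$ over $|w|=2\kappa$ is $\log\max(|a|,2\kappa)$. Averaging over $w$, we find
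\[
\log3\cdot\operatorname*{mean}_{|w|=2\kappa}n(w)\ge\operatorname*{mean}_{\partial\mathbb D}\log^+\frac{|F|}{2\kappa}\ge\frac15\log\frac{|F(-\mu)|}{2\kappa}\ge cT .
\]
The middle inequality holds by subharmonicity, since the Poisson kernel of $\mathbb D$ at $-\mu$ is at most $5$. As $F$ has finitely many critical points in $\mathbb D$, we can fix $w$ with $|w|=2\kappa$ for which there are $k\ge cT$ distinct roots $z_1,\dots,z_k\in\mathbb D$. They satisfy $|\zeta(z_j)|\ge\rho$, where $\rho>1$ is the minimum of $|\zeta|$ on $\overline{\mathbb D}\cap\{\re z\le0\}$. This number does not depend on $T$.

\emph{Step 2: a rank one perturbation.} For $x\in\HH$ define
\[
\psi(x)=\frac{(L_\theta x)(T)}{w-F(\theta)},\qquad \tilde Dx=Dx+\delta\psi(x)L_\theta h .
\]
Then $|\psi(x)|\le\|x\|$. The vectors $u_j=L_{z_j}h\in\HH$ satisfy $u_j(T)=w$, and \eqref{res} gives $L_\theta u_j=(u_j-L_\theta h)/(\theta-z_j)$. Hence $\psi(u_j)=1/(\theta-z_j)$ and $\tilde Du_j=\zeta(z_j)u_j$. These eigenvalues are distinct, so the span $\mathcal U$ of the $u_j$ has dimension $k$.

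Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $(D^*D)^{1/2}$ that exceed $1$, followed by ones if there are only finitely many. The operator $DD^*$ has the same eigenvalues as $D^*D$. We have $\|\tilde D\|\le\|D\|+\|D-I\|\le3s_1$. Since $\tilde D-D$ has rank one, the min-max principle bounds the $(j+1)$th singular value of $\tilde D|_{\mathcal U}$ by $s_j$. Consequently
\[
\rho^k\le|\det(\tilde D|_{\mathcal U})|\le3s_1\cdot s_1\cdots s_{k-1}\le3(s_1\cdots s_k)^2 .
\]
For large $T$ this gives $k^{-1}\sum_{j\le k}\log s_j\ge\frac14\log\rho$. By Theorem \ref{FH}(1) and the convexity of $\log\cosh$, the affinity is at most $(\cosh(\frac14\log\rho))^{-k/2}\le e^{-cT}$.
\end{proof}

We can now define $\theta_T^*$ for a singular noise. Let $T\ge T_0$, and let $\theta^-$ and $\theta^+$ be the infimum and supremum of $S(X)$. If they coincide, $\theta_T^*$ is their common value. Otherwise $\theta^*_T$ is the one whose law on $[0,T]$ has the larger density at $X$ with respect to $P_{\theta^-}+P_{\theta^+}$. We use densities that are jointly measurable in the two parameters and the path, which exist by Doob's theorem. On the null set where $\theta^\pm$ are not both in $(0,\infty)$, put $\theta_T^*=1$.

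\begin{proof}[Proof of Theorem \ref{thm:cons}]
It suffices to consider integer $T$. Let $G$ be singular. By Proposition \ref{two}, the pair $\{\theta^-,\theta^+\}$ is nonrandom under $P_\theta$ and contains $\theta$. The error probability of the likelihood ratio test between two measures is at most their affinity. Lemma \ref{sep} therefore gives $P_\theta(\theta^*_T\ne\theta)\le e^{-cT}$, which is summable.

Let $G$ be regular. For $\lambda>-\theta^2/2$ we have $\E e^{-\lambda\varsigma_T}=\exp(b_T(\theta-\sqrt{\theta^2+2\lambda}))$. Chernoff's bound and \eqref{couple} give, for each $\epsilon>0$ and large $T$,
\[
P_\theta(|\theta_T^*-\theta|>\epsilon)\le2e^{-c(\epsilon)b_T}+e^{-\theta d_T}.
\]
This is summable, because $b_T\sim T/2$ and $d_T/\log T\to\infty$. In both cases the Borel-Cantelli lemma completes the proof.
\end{proof}

\section{The Asymptotic normality}

By \eqref{couple}, it remains to study $\eta=b_T/\varsigma_T$, whose law does not involve the noise. In this section and the next we write
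\[
b=b_T,\qquad \varepsilon=(\theta b)^{-1/2},\qquad Z_T=\sqrt{b/\eta}\,(\eta-\theta).
\]

\begin{lemma}\label{IG}
We have $P(|Z_T|\le w)=2\Phi(w)-1$ for $w\ge0$. Moreover, uniformly in $w\in\R$,
\begin{equation}\label{ZT}
P(Z_T\le w)=\Phi(w)-\frac\varepsilon2\varphi(w)+O(\varepsilon^3).
\end{equation}
\end{lemma}

\begin{proof}
The first passage time has the distribution function
\[
P(\varsigma_T\le q)=\Phi\Big(\frac{\theta q-b}{\sqrt q}\Big)+e^{2\theta b}\Phi\Big(-\frac{\theta q+b}{\sqrt q}\Big).
\]
The map $q\mapsto(b-\theta q)/\sqrt q$ is a decreasing bijection from $(0,\infty)$ onto $\R$, and it sends $\varsigma_T$ to $Z_T$. Hence
\[
P(Z_T\le w)=\Phi(w)-e^{2\theta b}\Phi(-y),\qquad y=\sqrt{w^2+4\theta b}.
\]
The last term is even in $w$, which proves the first assertion. For the second, use $e^{2\theta b}\varphi(y)=\varphi(w)$ and
\[
\frac{\Phi(-y)}{\varphi(y)}=\frac1y+O(y^{-3})=\frac\varepsilon2+O\big(\varepsilon^3(1+w^2)\big).\qedhere
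\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The total variation bound follows from \eqref{couple}. Together with the first assertion of Lemma \ref{IG}, it gives \eqref{ci}. By \eqref{ZT}, $Z_T$ converges in law to $\mathcal N(0,1)$. Also $\eta\to\theta$ in probability and $T/b\to2$. Slutsky's theorem applied to $\sqrt T(\eta-\theta)=\sqrt{T\eta/b}\,Z_T$, together with \eqref{couple}, proves \eqref{clt}.
\end{proof}

\section{The Berry-Ess\'een bound}

\begin{proof}[Proof of Theorem \ref{thm:be}]
For $z>-1/\varepsilon$,
\[
\big\{\sqrt{b/\theta}\,(\eta-\theta)\le z\big\}=\{Z_T\le w\},\qquad w=\frac z{\sqrt{1+\varepsilon z}} .
\]
If $|z|\le1/(2\varepsilon)$, then $w=z-\varepsilon z^2/2+O(\varepsilon^2|z|^3)$, and every point between $z$ and $w$ has modulus at least $|z|/2$. Taylor's formula in \eqref{ZT} gives, uniformly in this range,
\begin{equation}\label{exp}
P\big(\sqrt{b/\theta}\,(\eta-\theta)\le z\big)=\Phi(z)-\frac\varepsilon2(1+z^2)\varphi(z)+O(\varepsilon^2).
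\end{equation}
At the two endpoints of the range, the probability is within $O(\varepsilon^2)$ of $0$ and $1$ respectively. By monotonicity, \eqref{exp} holds uniformly on $\R$.

Now replace $z$ by $z\sqrt{2b/T}$. Since $\sqrt{2b/T}=1+O(d_T/T)$, the right-hand side changes by $O(d_T/T)$, uniformly in $z$. Moreover $\varepsilon/2=(2\theta T)^{-1/2}(1+O(d_T/T))$, and the error $e^{-\theta d_T}$ in \eqref{couple} is $O(1/T)$. This proves \eqref{edge}. The maximum of $(1+z^2)\varphi(z)$ is $2\varphi(1)=\sqrt{2/(\pi e)}$, which gives \eqref{be}.
\end{proof}

For the lower bound, we show that a slowly varying drift can be absorbed into $\Psi$. Let $B$ be the multiple of fractional Brownian motion that satisfies \eqref{CZ} with $\Psi=0$. For a measurable function $a:[0,\infty)\to[1,2]$, let $X^a$ solve $\dif X_t^a=-a(t)X_t^a\dif t+\dif B_t$ with $X^a_0=0$.

\begin{lemma}\label{hide}
There is $\epsilon_0\in(0,1]$, depending only on $\beta,C_\beta,C_\beta'$, with the following property. If
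\begin{equation}\label{adm}
|\theta-a(t)|\le\epsilon_0(1+t)^{2\beta-2},\qquad t\ge0,
\end{equation}
then $X^a$ solves \eqref{OU} with drift $\theta$ and a noise that satisfies \eqref{CZ}.
\end{lemma}

\begin{proof}
Put $\epsilon(t)=\theta-a(t)$. The noise is $G_t=B_t+\int_0^t\epsilon(s)X_s^a\dif s$. Since $X_t^a=\int_0^t\exp(-\int_u^ta)\dif B_u$, its covariance has the form in \eqref{CZ} with
\[
\Psi(t,s)=\epsilon(t)k(t,s)+\epsilon(s)k(s,t)+\epsilon(t)\epsilon(s)\E[X_t^aX_s^a],
\]
where $k(t,s)=C_\beta\int_0^t\exp(-\int_u^ta)|u-s|^{2\beta-2}\dif u$. As $a\ge1$,
\[
0\le k(t,s)\le C_\beta\int_\R e^{-|t-u|}|u-s|^{2\beta-2}\dif u\le C(1+|t-s|)^{2\beta-2},
\]
and $0\le\E[X_t^aX^a_s]\le\int_0^se^{-(s-u)}k(t,u)\dif u\le C$. Here $C$ depends only on $\beta$ and $C_\beta$. The inequality $1+s\le(1+t)(1+|t-s|)$ implies
\[
(1+t)^{2\beta-2}(1+|t-s|)^{2\beta-2}\le(1+t)^{\beta-1}(1+s)^{\beta-1}.
\]
Thus $|\Psi(t,s)|\le C\epsilon_0(ts)^{\beta-1}$, and it suffices to take $\epsilon_0$ small.
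\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Put $r_T=\min(1,T^{2\beta-3/2})$ and $\delta(T)=\frac12\epsilon_0(1+T)^{2\beta-2}$. Suppose that the Kolmogorov distance in the theorem is $o(r_T)$ for every $\theta>0$ and every noise satisfying \eqref{CZ}.

We construct times $0=T_0<T_1<\cdots$ and values $\theta_1=1$, $\theta_{k+1}=\theta_k+\delta(T_k)$, with $\delta(T_k)\le\delta(T_{k-1})/2$. These conditions ensure that $\theta_k\in[1,2]$ and
\begin{equation}\label{tail}
0\le\theta_k-\theta_j\le2\delta(T_j),\qquad 1\le j<k .
\end{equation}
Given $T_0,\dots,T_{k-1}$, let $a_k$ equal $\theta_j$ on $[T_{j-1},T_j)$ for $j<k$, and $\theta_k$ on $[T_{k-1},\infty)$. By \eqref{tail}, the pair $(\theta_k,a_k)$ satisfies \eqref{adm}. Lemma \ref{hide} and our assumption give, for all large $T$,
\begin{equation}\label{shift}
P\big(\bar\theta_T(X^{a_k})\le\theta_k+\delta(T)\big)=\Phi\big(\delta(T)\sqrt{T/v(\theta_k)}\big)+o(r_T)\ge\tfrac12+cr_T .
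\end{equation}
The constant $c>0$ does not depend on $k$, because $v$ is bounded on $[1,2]$. Choose $T_k$ so large that \eqref{shift} holds at $T=T_k$ and $\delta(T_k)\le\delta(T_{k-1})/2$. Then $T_k\to\infty$.

Let $\theta_\infty=\lim\theta_k$, and let $a$ equal $\theta_j$ on $[T_{j-1},T_j)$ for every $j$. By \eqref{tail} and Lemma \ref{hide}, $X^a$ solves \eqref{OU} with drift $\theta_\infty$ and a noise satisfying \eqref{CZ}. We have $X^a=X^{a_k}$ on $[0,T_k]$ and $\theta_\infty\ge\theta_k+\delta(T_k)$. Hence
\[
P\big(\bar\theta_{T_k}(X^a)\le\theta_\infty\big)\ge\tfrac12+cr_{T_k}\qquad\text{for every }k.
\]
This contradicts our assumption at $z=0$.
\end{proof}

\end{document}
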